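# Optimal Leakage Bounds for Workflows with Secret Sharing Are Uncomputable, Even Approximately

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pettai and Laud bound the leakage of an acyclic workflow using only wire sizes and declared privacy guarantees of its components. We ask for the best bound that such declarations imply. If the workflow may contain two-party secret sharing with shares of unrestricted finite length, then no algorithm can approximate this bound. For every k ≥ 1 and 0 < δ < 1/2, it is undecidable whether the declarations allow a k-bit secret to be output with probability 1 − δ, or force the workflow to be δ-differentially private, even under the promise that one of the two holds. The proof shows that two classical secret-sharing dealers can take the place of two entangled provers, and applies the Bowen–Chapman–Vidick strengthening of MIP\* = RE. We also give two positive results, for finite secrets and observations and for declarations without sensitivities. Zero leakage is decidable in polynomial time, and the best mutual-information bound is computable when the declared output sets of each component are nested.

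## 1 Introduction

A privacy analyst rarely sees the code of every task in a business process. Usually there is a diagram of the data flows and a few guarantees for each task: one output is differentially private, another is a secret share, a third is a single bit. The analyst must turn these local statements into a guarantee for the whole process.

Pettai and Laud [18] gave a language for such statements and a sound analysis based on maximum flow. They also raised the question of completeness: can a workflow that matches the description leak as much as the analysis reports? Their completeness theorem concerns many parallel runs, inserts encoders and decoders around the components, and assumes that every component attains its computed bound. It does not determine the worst leakage of a single run over all implementations that satisfy all the declarations. That number is the best answer that any sound analysis could give, and it is the subject of this paper.

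As an example, suppose that two hospitals each split a record between the same two servers, and that each server publishes a short report. We know only that a single share is independent of the record it came from. What can the two reports reveal together? Everything here is classical, finite and free of loops. Nevertheless, a report is a function of two independent shares, so it is a vector in a tensor product of two Hilbert spaces, and each hospital acts on one factor. We show that this suffices to reproduce the undecidability of games with entangled provers.

Our main result (Theorem 1) constructs, from a Turing machine and parameters k and δ, a workflow description with k secret bits and k observed bits.

- If the machine halts, some implementation outputs the entire secret with probability at least 1 − δ.
- If it does not halt, every implementation is δ-differentially private, even against a change of the entire secret.

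The description uses two-party secret sharing, differentially private one-bit mechanisms, and components about which nothing is declared. Some shares have no declared length, and every other wire carries two or three values. It follows that every sound, terminating analysis reports almost total disclosure for some description that permits almost no leakage. The two cases are so far apart that this holds for mutual information, min-entropy leakage and differential privacy alike.

Section 2 discusses earlier work and Sect. 3 fixes the model. Section 4 connects secret sharing with entanglement. Section 5 expresses the resulting game by declarations, and Sect. 6 uses differential privacy to put the gap into a form that can be amplified. Section 7 proves the main theorem. Section 8 shows what remains computable, and Sect. 9 concludes.

## 2 Related Work

For a list of differentially private mechanisms, the best composition bound is known. Kairouz, Oh and Viswanath [12] reduced it to randomized response. Murtagh and Vadhan [17] showed that it is #P-complete to compute but can be approximated in polynomial time. For pure differential privacy, the same bound holds for concurrent interactive mechanisms [21]. For compositions and networks of channels there are upper bounds based on flows [18], percolation [19], couplings [15] and g-leakage [13]. Our theorem shows that no computable refinement of such bounds is approximately optimal for the language of [18].

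Verifying differential privacy of a given program is undecidable in general [2] and decidable for loop-free Boolean programs [7]. Our workflows have no loops, and the leakage of each explicitly given implementation is computable. The difficulty comes from quantifying over implementations.

The closest undecidability results concern communication. Li [14] proved that exact solvability of network coding with some fixed-size edges is undecidable. Wydaeghe [23] used MIP\* = RE [11] to show that the capacity of Gaussian networks is uncomputable, with additive gaps that grow with the network. The theorem of Bowen, Chapman and Vidick [3], on which we rely, has been applied to quantum capacity [24]. These results concern exact solvability or asymptotic rates. Ours concerns one run on a secret of fixed length, and separates almost no leakage from almost total leakage.

Several of our tools come from elsewhere. The switches and the test for forbidden strings in Lemma 2 are Li's [14], and our ternary test is a variant of his OR checker. Lemma 3 follows an idea of Dougherty and Zeger [6]. Huang et al. [9] used secrecy constraints to encode many unicast demands in one, as we do by a different construction in Lemma 4. Extracting strategies from squared Fourier coefficients goes back to Håstad [8], and to Ito and Vidick [10] in the entangled setting. The backward pass in Sect. 8.1 is the probe propagation used for masked circuits [1,4]. Section 8.2 adapts the Carathéodory method of bounding alphabets [5,20]. To our knowledge, the reduction from entanglement to secret sharing (Lemma 1) and the amplification by differential privacy (Lemma 5) are new.

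## 3 Workflows and Declarations

We use the workflows of [18], with wire sizes, mutual-information declarations and sensitivity-less differential-privacy declarations. Our negative results therefore also apply to the full language of [18].

**Definition 1.** A *specification* Σ is a finite acyclic system of components and wires. Each wire is an output of at most one component and may be an input of any number of components. The wires that are not outputs form the set S of *secret inputs*. In addition, Σ lists:

- a set T of *observed* wires;
- a *size* n ≥ 2 for some of the wires, including all wires in S ∪ T (the other wires are *unsized*);
- finitely many *declarations* dp(M, 𝒜, 𝒞, ε) and mi(M, 𝒜, 𝒞, q), where 𝒜 is a set of inputs of the component M, 𝒞 is a set of its outputs, and the parameter is a nonnegative rational.

**Definition 2.** A *realization* of Σ gives each wire a finite alphabet, which is {0, …, n − 1} for a wire of size n. It gives each component M a channel f_M from input tuples to output tuples. For each declaration, and each fixing of the inputs of M outside 𝒜, the induced channel W from 𝒜 to 𝒞 must satisfy the following condition.

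- For dp: W(c|a) ≤ e^ε W(c|a′) for all a, a′, c. We call such a channel *ε-private*.
- For mi: the Shannon capacity of W is at most q bits.

Components use independent randomness. A realization thus defines an *end-to-end channel* from S to T, and we call the realization ε-private if this channel is. Let Leak(Σ) be the supremum of I(S;T) over all realizations and all distributions of S. An ε-private channel has capacity at most ε/ln 2 bits. With parameter 0, the two kinds of declaration are equivalent.

A *bit* is a wire of size 2. The negative results use only three types of component.

- A *free component* has no declarations.
- A *dealer* has two outputs, its *shares*. For each share there is a declaration with parameter 0 from the set of all inputs to that share.
- An *ε-randomizer* has one input bit and one output bit, and is declared ε-private.

## 4 Secret Sharing and Entanglement

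### 4.1 Nonlocal Games

A *nonlocal game* has finite sets Q of questions and A of answers, a distribution on Q², and a set of rejected answer pairs for each question pair. A POVM is a family of positive semidefinite operators that sum to the identity. A *tensor correlation* has the form

$$\pi(a,b\mid p,q)=\langle\psi,(E_{p,a}\otimes E'_{q,b})\psi\rangle,$$

where ψ is a unit vector in a tensor product of two finite-dimensional Hilbert spaces, and $(E_{p,a})_a$ and $(E'_{q,b})_b$ are POVMs. A *tracial correlation* has the form $\operatorname{tr}(P_{p,a}P_{q,b})/d$, where each $(P_{q,a})_a$ is a POVM of orthogonal projections on ℂ^d.

We use two external theorems. The first strengthens MIP\* = RE, and we state only the part that we need. Expectations over finite index sets are uniform.

**Fact 1** (Bowen, Chapman and Vidick [3, Theorem 1.1]). *From a Turing machine Z one can compute a nonlocal game with $A=\mathbb F_2^\ell$ that has the following properties. If Z does not halt, every tracial correlation wins with probability at most 1/2. If Z halts, then there are d and, for each q ∈ Q, a representation $\sigma\mapsto O_{q,\sigma}$ of the group A by d × d signed permutation matrices, such that the projections*

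$$P_{q,a}=\mathbb E_{\sigma\in A}\,(-1)^{\sigma\cdot a}O_{q,\sigma}$$

*give a tracial correlation that wins with probability 1.*

In [3] the answer length may depend on the question. We pad answers with ignored bits, represented by the identity matrix.

**Fact 2** (Vidick [22, Sect. 3]; see also [16]). *There is an absolute integer K ≥ 1 with the following property. Suppose that a tensor correlation π gives unequal answers with probability at most η ≤ 1 on every pair (q,q). Then some convex combination π′ of tracial correlations satisfies*

$$\mathbb E_{p,q}\sum_{a,b}|\pi(a,b\mid p,q)-\pi'(a,b\mid p,q)|\le K\eta^{1/K}.$$

### 4.2 Sharing Games

We now formalize the example of the two hospitals.

**Definition 3.** A *sharing game* is a relation R ⊆ X × Y × A₁ × A₂ on nonempty finite sets. A *strategy* consists of finite sets U₁, U₂, V₁, V₂ together with:

- distributions μ_x on U₁ × U₂, for x ∈ X, whose two marginals do not depend on x;
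- distributions ν_y on V₁ × V₂, for y ∈ Y, whose two marginals do not depend on y;
- functions gᵢ : Uᵢ × Vᵢ → Aᵢ for i = 1, 2.

Its *error* is the maximum over (x,y) of the probability that (x, y, g₁(u₁,v₁), g₂(u₂,v₂)) ∉ R, where (u₁,u₂) ∼ μ_x and (v₁,v₂) ∼ ν_y are independent.

**Lemma 1.** *From a Turing machine Z one can compute a sharing game and a rational γ ∈ (0,1) with the following properties. If Z halts, some strategy has error 0. Otherwise every strategy has error at least γ.*

*Proof.* Take the game of Fact 1, with nothing rejected on question pairs that are never asked. Let $W_{pq}$ be the set of pairs (a,b) that are not rejected on (p,q) and that satisfy a = b if p = q.

Put X = Y = Q × A. For a table F : X × Y → {±1}, define

$$\widehat F_{pa,qb}=\mathbb E_{\sigma,\tau}\,(-1)^{\sigma\cdot a+\tau\cdot b}\,F((p,\sigma),(q,\tau)).$$

Call F *admissible* if $\widehat F_{pa,qb}=0$ for all p, q and all $(a,b)\notin W_{pq}$. Let A₁ be the set of all tables and let A₂ = {±1}. A tuple (x,y,F,g) belongs to R if F is admissible and F(x,y) = g.

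*Suppose that Z halts.* For $(a,b)\notin W_{pq}$ we have $\operatorname{tr}(P_{p,a}P_{q,b})=0$. This trace is the squared Frobenius norm of the product, so $P_{p,a}P_{q,b}=0$.

Let ξ be uniform on the 2d signed standard basis vectors of ℝ^d, and let ζ be uniform on {±1}^d. Use the shares

$$(u_1,u_2)=(\xi,\;O_x^{\mathsf T}\xi),\qquad (v_1,v_2)=(\zeta,\;O_y\zeta).$$

Both uniform distributions are invariant under signed permutations, so the marginals do not depend on x or y. Let g₁(ξ,ζ) be the table

$$F(x',y')=\xi^{\mathsf T}O_{x'}O_{y'}\zeta,$$

and let g₂ be the inner product. All these values are ±1, and g₂(u₂,v₂) = F(x,y). Moreover $\widehat F_{pa,qb}=\xi^{\mathsf T}P_{p,a}P_{q,b}\zeta$, so F is admissible. The error is 0.

*Suppose that Z does not halt.* Choose a rational η > 0 with $\eta+|Q|^2K\eta^{1/K}<1/2$, and put γ = η/4. This choice depends only on |Q|. We claim that every tensor correlation π satisfies

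$$\pi(W_{pq}\mid p,q)<1-\eta\quad\text{for some }(p,q).\tag{1}$$

Otherwise Fact 2 applies, and gives a convex combination of tracial correlations that puts mass more than 1/2 on every $W_{pq}$. This contradicts Fact 1.

Consider a strategy with error e. If there is no admissible table, then e = 1. Otherwise we replace every inadmissible value of g₁ by an admissible one, which does not increase the error.

Equip each Uᵢ and Vᵢ with its marginal distribution. Define conditional expectation operators

$$\Gamma_x:L^2(U_2)\to L^2(U_1),\qquad(\Gamma_xh)(u_1)=\mathbb E_{\mu_x}[h(u_2)\mid u_1],$$

and define $\Delta_y:L^2(V_2)\to L^2(V_1)$ in the same way from ν_y. Because the marginals are fixed, the four Hilbert spaces do not depend on x or y. By Jensen's inequality the operators are contractions. Put

$$\widehat\Gamma_{pa}=\mathbb E_\sigma(-1)^{\sigma\cdot a}\Gamma_{(p,\sigma)},\qquad \widehat\Delta_{qb}=\mathbb E_\tau(-1)^{\tau\cdot b}\Delta_{(q,\tau)}.$$

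Parseval's identity gives

$$\sum_a\widehat\Gamma_{pa}^*\widehat\Gamma_{pa}=\mathbb E_\sigma\,\Gamma_{(p,\sigma)}^*\Gamma_{(p,\sigma)}\le I,$$

and likewise for Δ. Adding the defect to one outcome, we obtain POVMs with $E_{p,a}\ge\widehat\Gamma_{pa}^*\widehat\Gamma_{pa}$ and $E'_{q,b}\ge\widehat\Delta_{qb}^*\widehat\Delta_{qb}$.

The function ψ = g₂ is a unit vector in L²(U₂) ⊗ L²(V₂). Let π be the tensor correlation given by ψ and these POVMs. Regard each entry of F = g₁(u₁,v₁), and each of its Fourier coefficients, as a vector in L²(U₁) ⊗ L²(V₁). Since the two pairs of shares are independent, the expectation of F(x,y)·g₂ on the questions (x,y) equals $\langle F(x,y),(\Gamma_x\otimes\Delta_y)\psi\rangle$. This expectation is at least 1 − 2e.

Fix p and q, and average over σ and τ. Parseval's identity, admissibility and the Cauchy–Schwarz inequality give

$$\begin{aligned}1-2e&\le\sum_{(a,b)\in W_{pq}}\big\langle\widehat F_{pa,qb},(\widehat\Gamma_{pa}\otimes\widehat\Delta_{qb})\psi\big\rangle\\&\le\Big(\sum_{a,b}\|\widehat F_{pa,qb}\|^2\Big)^{1/2}\Big(\sum_{(a,b)\in W_{pq}}\|(\widehat\Gamma_{pa}\otimes\widehat\Delta_{qb})\psi\|^2\Big)^{1/2}\\&\le\pi(W_{pq}\mid p,q)^{1/2}.\end{aligned}$$

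In the last step the first factor is 1, because the entries of F are signs. Hence $\pi(W_{pq}\mid p,q)\ge1-4e$ for all p and q. By (1), e ≥ γ. □

Pulling R back along surjections onto its four sets does not change the infimum of the error, or whether error 0 is attained. We may therefore assume that X = Y = A₁ = A₂ = {0,1}ⁿ.

## 5 Turning a Game into a Workflow

Declarations only limit what a component may reveal. They cannot require it to compute a given function, so we cannot simply add a referee that checks R. Instead we arrange that winning the game is the only way to transmit the whole secret.

### 5.1 Networks with Demands

A *network* is a specification whose secret inputs, now called *sources*, are bits, and whose components are free except for two dealers. In place of T it has a list of *demands* (J,b), where J is a set of wires and b is a source. We read this as "b is demanded from J".

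A *code* is a realization in which the free components are deterministic, and each dealer is presented as a function of its input and its own finite random coin. Write ω for the pair of coins. For fixed ω, every wire is a function of the sources.

- The value ω is *good* if, for each demand (J,b), any two source assignments that give the same values on J have the same b. Otherwise it is *bad*.
- A code is *perfect* if each demanded b is always recovered from J by a function that does not depend on ω.
- A network is *γ-unsolvable* if, in every code, ω is bad with probability at least γ.

**Lemma 2.** *From a sharing game one can compute a network with the following properties. If some strategy has error 0, the network has a perfect code. If every strategy has error at least γ, the network is γ-unsolvable.*

*Proof.* The sources are x₁, …, xₙ, y₁, …, yₙ and two further bits m₀, m₁. One dealer maps x to unsized shares u₁, u₂, and the other maps y to unsized shares v₁, v₂. We add the following free components and demands.

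1. A bit c is computed from m₀ and m₁. We demand m₁ from {c, m₀} and m₀ from {c, m₁}.
2. There are 4n *switches*. A switch with *control set* H computes bits z⁰, z¹ from H ∪ {m₀, m₁}. We demand both m₀ and m₁ from each of H ∪ {z⁰, z¹}, H ∪ {z⁰, c} and H ∪ {z¹, c}. The first 2n switches are controlled by the individual bits of x and y. The next n are controlled by {u₁, v₁}, and the last n by {u₂, v₂}.
3. For each switch controlled by a single source b, and each j ∈ {0,1}, a wire hⱼ of size 3 is computed from b, m₀, m₁. We demand both b and mⱼ from {hⱼ, z⁰}, where z⁰ belongs to that switch.
4. For each string $t\in\{0,1\}^{4n}\setminus R$, we demand m₁ from the set consisting of all control wires and the wires $z_i^{t_i}$, i = 1, …, 4n. Here the subscript numbers the switch.

*A perfect code.* Take a strategy with error 0, and let the dealers use μ_x and ν_y. Let θ = (x, y, g₁(u₁,v₁), g₂(u₂,v₂)), which lies in R. Set c = m₀ ⊕ m₁ and $z_i^j=m_{j\oplus\theta_i}$. This meets the demands in items 1 and 2.

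In item 3 we have z⁰ = m_b. Set hⱼ = 2 if b = j, and hⱼ = mⱼ otherwise. Then hⱼ determines b, and one of z⁰ and hⱼ supplies mⱼ. In item 4 the control wires determine θ. Since θ ≠ t, the decoder can find i with θᵢ ≠ tᵢ and read $z_i^{t_i}=m_1$.

*The converse.* Take any code. If no ω is good there is nothing to prove, so fix a good ω. By item 1, flipping either m₀ or m₁ flips c. Thus c equals m₀ ⊕ m₁ up to a constant.

Fix x and y. This fixes the control values of every switch. By item 2, the pairs (z⁰,z¹), (z⁰,c) and (z¹,c) are bijective functions of (m₀,m₁). Each zʲ is therefore balanced, so up to complement it is m₀, m₁ or m₀ ⊕ m₁. The last possibility is excluded by its pairing with c. Consequently

$$z^j=m_{j\oplus\theta}\oplus\kappa_j\qquad(j=0,1)\tag{2}$$

for some bits θ, κ₀, κ₁. The switch is deterministic, so these bits depend only on its control values. We call θ its *state*, and define the state to be 0 on control values for which the switch does not have the form (2).

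Consider a switch controlled by a source b, and suppose that its state is 1 − j for both values of b. Then all four values of (b, mⱼ) occur together with z⁰ = 0. The three values of hⱼ cannot distinguish them, contrary to item 3. So the state is not constant. Hence the states of the first 2n switches form the strings x ⊕ x⁰ and y ⊕ y⁰, for constants x⁰ and y⁰ that depend only on the code.

Let g₁(u₁,v₁) and g₂(u₂,v₂) be the states of the last two groups of switches. For every good ω and all x, y, the string

$$t=(x\oplus x^0,\;y\oplus y^0,\;g_1(u_1,v_1),\;g_2(u_2,v_2))$$

lies in R. Indeed, by (2) each $z_i^{t_i}$ equals m₀ up to a constant, so a demand in item 4 for this t would fail. After shifting the dealers' inputs by x⁰ and y⁰, we have a strategy whose error is at most Pr[ω is bad]. □

**Lemma 3.** *Every network can be effectively transformed into one in which each source is demanded exactly once. The transformation preserves the existence of a perfect code, and it preserves γ-unsolvability.*

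*Proof.* Suppose that a source b is demanded from J₁, …, J_r, where r ≥ 0. Add sources w₁, …, w_r, and a bit c_b computed by a free component from b, w₁, …, w_r. Replace the old demands by the following ones:

- b from {c_b, w₁, …, w_r};
- wᵢ from Jᵢ ∪ {c_b} ∪ {wⱼ : j ≠ i}, for each i.

Do this for every original source. A perfect code extends by setting c_b = b ⊕ w₁ ⊕ … ⊕ w_r.

Conversely, let ω be good for a code of the new network. The old wires do not depend on the new sources. The new demands therefore force c_b to flip whenever one of its arguments flips, so it is their parity up to a constant.

Suppose that two assignments of the old sources agree on Jᵢ and differ on b. Extend them so that they differ on wᵢ and agree on all other new sources. They then agree on c_b, which violates the demand for wᵢ. Thus ω is also good for the restriction of the code to the old network. □

### 5.2 Removing the Demands

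**Lemma 4.** *From a Turing machine Z one can compute a rational γ′ ∈ (0,1) and a specification, the* core*, with N secret bits and N observed bits. It contains only dealers and free components, and has the following properties.*

- *If Z halts, some realization has the identity as its end-to-end channel.*
- *Otherwise, in every realization, every guess of a uniform secret from T is wrong with probability at least γ′.*

*Proof.* Apply Lemmas 1–3. Let r₁, …, r_N be the sources of the resulting network, with rᵢ demanded from Jᵢ. For each i, add a secret bit sᵢ and a dealer with input sᵢ whose shares are rᵢ and a new bit tᵢ. Add a free component that computes a bit oᵢ from Jᵢ ∪ {tᵢ}. Let S = {s₁, …, s_N} and T = {o₁, …, o_N}, and put $\gamma'=\gamma\,8^{-N}$.

If Z halts, choose rᵢ uniformly, set tᵢ = rᵢ ⊕ sᵢ, and use a perfect code. The component for oᵢ recovers rᵢ and outputs rᵢ ⊕ tᵢ = sᵢ.

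Suppose that Z does not halt. Let a guessing function D have error at most e in some realization, with s uniform. We may assume that e ≤ 1/4, since γ′ ≤ 1/4. By averaging, we can fix the coins of the free components without increasing the error. The embedded network then carries a code, whose coins ω are independent of (s,r,t).

Let P₀ and P₁ be the distributions of (rᵢ,tᵢ) given sᵢ = 0 and sᵢ = 1. Their difference is a 2 × 2 matrix with zero row and column sums, so it equals $\kappa(-1)^{r_i+t_i}$ for some real κ. Their total variation distance is 2|κ|. The guess of sᵢ is computed from (rᵢ,tᵢ) and from data independent of (sᵢ,rᵢ,tᵢ). Hence 2|κ| ≥ 1 − 2e ≥ 1/2.

After complementing sᵢ and its guess if necessary, we have κ ≥ 1/4. Given sᵢ, each pair with rᵢ ⊕ tᵢ = sᵢ then has probability at least 1/4. So every triple (s,r,t) with s = r ⊕ t has probability at least $8^{-N}$. It follows that, with probability at least $1-8^Ne$ over ω,

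$$D(o)=r\oplus t\quad\text{for all }r,t\in\{0,1\}^N.\tag{3}$$

Fix such an ω. The map D from N-bit strings to N-bit strings is onto, so it has an inverse φ, and o = φ(r ⊕ t). Setting r = 0 shows that φᵢ(t) depends only on tᵢ, because the values on Jᵢ depend only on r. As φ is a bijection, φᵢ(t) equals tᵢ up to a constant. Setting t = 0 now shows that rᵢ is a function of the values on Jᵢ.

Thus every ω that satisfies (3) is good. Since the network is γ-unsolvable, $8^Ne\ge\gamma$. □

The core already shows that Leak is uncomputable with only wire sizes and mutual-information declarations. The capacity of a channel W is at most $\log_2\sum_o\max_sW(o|s)$. So the leakage of the core is N if Z halts, and at most N + log₂(1 − γ′) otherwise.

## 6 Differential Privacy

The gap in Lemma 4 is tiny, and the core may leak nearly all N bits in both cases. We now convert it into a gap for a channel from one bit to one bit, where serial composition can amplify it.

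From here until the end of Sect. 7, we write the values of bits as ±1. *Randomized response* RR_ε keeps its input with probability e^ε/(1 + e^ε) and flips it otherwise. For ε > 0, every realization W of an ε-randomizer is RR_ε followed by another channel [12], namely

$$W'(\cdot\mid s)=\frac{e^\varepsilon W(\cdot\mid s)-W(\cdot\mid -s)}{e^\varepsilon-1}.\tag{4}$$

The *advantage* of a channel with a one-bit input is the total variation distance between its two output distributions.

**Lemma 5.** *From a Turing machine Z one can compute rationals 0 < β < α < 1 and a specification, the* block*, with one secret bit and one observed bit. It consists of the core, randomizers and one free component, and has the following properties.*

- *If Z halts, some realization is a binary symmetric channel with E[input · output] ≥ α.*
- *Otherwise every realization has advantage at most β.*

*Proof.* Feed the secret bit s to 2N + 1 randomizers. Their outputs are x₁, …, x_N and y₀, …, y_N, and the randomizers for xᵢ and yᵢ have parameter 2ⁱ. The string x is the input of the core. A free component computes the observed bit from y and the output of the core.

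Let Π₊ and Π₋ be the distributions of (x,y) given s = 1 and s = −1, when all randomizers use randomized response. Their log-likelihood ratio is the odd integer

$$\ell(x,y)=y_0+\sum_{i=1}^N2^i(x_i+y_i).$$

So Δ = Π₊ − Π₋ never vanishes and has the sign of ℓ. Put

$$\alpha_0=\sum_{\Delta(x,y)>0}\Delta(x,y),\qquad m=\min_{x,y}|\Delta(x,y)|,\qquad\eta=\gamma'2^{-N}.$$

These are positive computable reals with mη < α₀ < 1. Choose rationals with α₀ − mη < β < α < α₀.

If Z halts, use randomized response and the identity realization of the core, and output the sign of ℓ. This is a binary symmetric channel with correlation α₀.

Suppose that Z does not halt, and take any realization. Decompose each randomizer by (4), and let x and y now denote the outputs of the randomized responses. Let Γ be the channel from x to the output of the core. Its rows are mixtures of the rows of the core's channel, so Lemma 4 gives $\sum_o\max_x\Gamma(o|x)\le2^N(1-\gamma')$. Therefore

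$$2^N\gamma'\le\sum_o\Big(\sum_x\Gamma(o|x)-\max_x\Gamma(o|x)\Big)\le\sum_{\{x,\tilde x\}}\sum_o\min\{\Gamma(o|x),\Gamma(o|\tilde x)\},$$

where the outer sum on the right runs over unordered pairs of distinct strings. There are fewer than $4^N$ such pairs. Hence two distinct rows x and x̃ are at total variation distance at most 1 − η.

Order them so that ∑2ⁱxᵢ > ∑2ⁱx̃ᵢ. The difference is at least 4. Choose y₀ = 1 and yᵢ = −xᵢ for i ≥ 1. Then ℓ(x,y) = 1 and ℓ(x̃,y) ≤ −3.

Let g(x,y) be the conditional probability that the block outputs 1. Complementing the output if necessary, the advantage is ∑Δg. For the strings just chosen, data processing gives g(x,y) − g(x̃,y) ≤ 1 − η. Thus

$$\alpha_0-\sum\Delta g=\sum_{\Delta>0}|\Delta|(1-g)+\sum_{\Delta<0}|\Delta|g\;\ge\; m\big(1-g(x,y)+g(\tilde x,y)\big)\;\ge\; m\eta.$$

The advantage is therefore less than β. □

## 7 Incompleteness of Every Analysis

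**Theorem 1.** *From a Turing machine Z, an integer k ≥ 1 and a rational δ ∈ (0,1/2), one can compute a specification Σ with k secret bits and k observed bits such that:*

1. *if Z halts, some realization outputs its input with probability at least 1 − δ, for every input;*
2. *if Z does not halt, every realization is δ-private.*

*The components of Σ are dealers, randomizers and free components. Every unsized wire is a share, and every other wire has size 2 or 3.*

*Proof.* Take the block of Lemma 5. Choose an integer L with $2ke^{-L}<\delta$. For j ≥ 1, put $n_j=\lceil18L\alpha^{-2j}\rceil$. Since β < α, we have $n_j\beta^{2j}\to0$. We can therefore find j such that, with n = nⱼ,

$$e^L\sqrt{3n}\,\beta^j<\frac{\delta}{2k}.\tag{5}$$

A *branch* consists of j blocks in series followed by a 1-randomizer. A *unit* feeds one secret bit to n branches, combines their outputs into one bit by a free component, and passes that bit through an L-randomizer. The specification Σ consists of k disjoint units. Only their final outputs are observed.

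Suppose that Z halts. Use the symmetric realization of each block, randomized response in the new randomizers, and majority in the new free component. Correlations of binary symmetric channels multiply in series. So each branch has correlation at least $\alpha^j\tanh(1/2)\ge\alpha^j/3$. By Hoeffding's inequality, the majority is wrong or tied with probability at most $\exp(-n\alpha^{2j}/18)\le e^{-L}$. The last randomizer flips its input with probability at most $e^{-L}$. A union bound over the units proves item 1.

Suppose that Z does not halt, and take any realization. Advantages of channels from bits to bits multiply in series, so the j blocks of a branch together have advantage at most βʲ. By (4), we may take the 1-randomizer to be RR₁ and move its post-processing into the combining component.

Given the two values of the secret bit, the branch then outputs 1 with probabilities p, p′ ∈ [1/4, 3/4], where |p − p′| ≤ βʲ. The Kullback–Leibler divergence between these two distributions, in nats, is at most

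$$\frac{(p-p')^2}{p'(1-p')}\le6\beta^{2j}.$$

The branches are independent given the secret. By Pinsker's inequality and data processing, the combined bit has advantage $\tau\le\sqrt{3n}\,\beta^j$.

After RR_L, each output has probability at least 1/(1 + e^L), and this probability changes by at most τ(e^L − 1)/(e^L + 1) when the secret changes. The likelihood ratio is therefore at most 1 + e^Lτ ≤ exp(e^Lτ). Post-processing preserves this bound. By (4) and (5), each unit is (δ/k)-private, and the product of the k units is δ-private. □

Perfect secrecy of the shares is not essential. Suppose that a unit has h dealers, and relax their parameters from 0 to ε > 0. The marginal of a share is then within total variation ε of its marginal on a fixed reference input. Correcting both shares by maximal couplings gives an exact dealer, and changes its output with probability at most 2ε. So τ grows by at most 4hε. By the slack in (5), Theorem 1 still holds for any ε ≤ δ/(8hke^L).

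An *analysis* is an algorithm that halts on every specification and returns a rational or ∞. It is *sound for mutual information* if it always returns an upper bound on Leak(Σ). It is *sound for differential privacy* if it always returns an ε such that every realization is ε-private.

**Corollary 1.** *Fix k ≥ 1 and δ > 0.*

1. *Every analysis that is sound for mutual information reports more than k − 1 bits on some specification with a k-bit secret and Leak(Σ) ≤ δ.*
2. *Every analysis that is sound for differential privacy reports more than k on some specification all of whose realizations are δ-private.*

*Proof.* Apply Theorem 1 with a sufficiently small rational δ′ ≤ δ ln 2. If Z halts, Fano's inequality gives Leak(Σ) > k − 1. Also, the realization in item 1 of that theorem is ε-private only for ε ≥ ln((1 − δ′)/δ′) > k. So a sound analysis exceeds the stated threshold whenever Z halts. If it never did so for a non-halting Z, it would decide the halting problem. □

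## 8 What Can Be Computed

### 8.1 Zero and Unbounded Leakage

Theorem 1 comes arbitrarily close to the two extremes of privacy. The extremes themselves are easy to recognize.

**Theorem 2.** *For specifications as in Definition 1, the following hold.*

1. *Whether Leak(Σ) = 0 is decidable in polynomial time.*
2. *Suppose that Σ has only dp declarations, and let E be the sum of their parameters. Then either every realization is 2E-private, or some realization is not ε-private for any finite ε. One can decide in polynomial time which case holds.*

*Proof.* Let 𝒟 be the set of declarations with parameter 0 for item 1, and the set of all declarations for item 2. In both cases we can regard its members as dp declarations.

Mark the wires of T as *live*, and visit the components in reverse topological order. Let $\mathcal C_M$ be the set of live outputs of M. If this set is empty, skip M. Otherwise call an input of M *blocked* if it lies in 𝒜 for some declaration on (M, 𝒜, 𝒞) in 𝒟 with $\mathcal C_M\subseteq\mathcal C$. Mark every unblocked input of M as live. This takes polynomial time.

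*Suppose that no secret input is live.* Let ε_M be the sum of the parameters of M's declarations in 𝒟. Replace the blocked inputs of M by fixed values, using each declaration at most once. This changes each probability of the output on $\mathcal C_M$ by a factor within $e^{\pm\varepsilon_M}$, and the resulting channel depends only on live wires.

By induction in topological order, the joint distribution of the live wires is pointwise within a factor $\exp(\pm\sum_M\varepsilon_M)$ of a distribution that does not depend on the secret. This gives zero leakage in item 1 and 2E-privacy in item 2.

*Suppose that some secret input is live.* Assign each live wire outside T to one component that marked it. Let each M with $\mathcal C_M\ne\emptyset$ put uniformly random bits on $\mathcal C_M$, conditioned on their parity being the parity of the inputs assigned to M. Inputs are read modulo 2, and all other outputs are 0.

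Each declaration on (M, 𝒜, 𝒞) in 𝒟 then holds with parameter 0. If $\mathcal C_M\not\subseteq\mathcal C$, the output on 𝒞 is independent of all inputs. If $\mathcal C_M\subseteq\mathcal C$, the component does not read the inputs in 𝒜.

Now add the parity equations of all components. Each live wire outside S occurs once as an output, and each live wire outside T occurs once as an input. Hence the parity of T equals the parity of the live secret inputs. This proves item 2.

For item 1, let each of these components flip its parity independently with probability (1 − ρ)/2. For small ρ > 0, all declarations with positive parameters hold as well. The parity of T still has nonzero correlation with the parity of the live secret inputs, so Leak(Σ) > 0. □

### 8.2 Nested Declarations

Call a specification *nested* if, for each component, the unsized parts of its declared output sets 𝒞 are linearly ordered by inclusion. There is no restriction on the input sets or on the shape of the workflow. For example, a specification is nested if each component has at most one unsized output. A dealer with two unsized shares is the simplest component that violates the condition, and it is the only such component in Theorem 1.

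**Theorem 3.** *From a nested specification Σ, as in Definition 1, one can compute an integer n such that every realizable end-to-end channel has a realization with all alphabets of size at most n. Moreover, Leak(Σ) can be computed to any given additive accuracy.*

*Proof.* We use the formula $\min_{Q}\max_aD(W(\cdot|a)\,\|\,Q)$ for the capacity of a channel W [5].

Take a realization, and treat its components in topological order. When we reach M, its input alphabets already have computable bounds. Let B be the set of its sized outputs. Let ∅ = U₀ ⊂ U₁ ⊂ … ⊂ U_r be a chain that contains the unsized parts of its declared output sets and ends with the set of all its unsized outputs.

For j = 1, …, r in turn, we replace f_M(o|x) by λ(u)f_M(o|x). Here u is the restriction of o to Uⱼ, and λ ≥ 0 is subject to the following linear equations.

1. For each input x, the distribution on $U_{j-1}\cup B$ is unchanged. In particular, f_M remains a channel.
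2. The end-to-end channel is unchanged.
3. Consider an mi declaration with 𝒞 ⊇ Uⱼ and a fixing of the inputs outside 𝒜. Let W be the induced channel, and let Q attain its capacity in the formula above. Viewing λ as a function of the value c on 𝒞, we require that $\sum_c\lambda(c)Q(c)=1$ and that, for each a,
$$\sum_c\lambda(c)W(c|a)\log\frac{W(c|a)}{Q(c)}=D(W(\cdot|a)\,\|\,Q).$$

The constant λ = 1 is a solution. By Carathéodory's theorem for cones, there is a nonnegative solution with at most as many nonzero entries as there are nontrivial equations. That number has a computable bound, because the previous stage bounded the support on $U_{j-1}$, and because B, S and T are sized.

All declarations survive. Those with unsized part contained in $U_{j-1}$ survive by item 1. All others have 𝒞 ⊇ Uⱼ. For a dp declaration of this kind, both sides of each inequality are multiplied by the same number. For an mi declaration, item 3 shows that the distribution λQ certifies the same bound on capacity.

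After stage r, delete the unused symbols of the unsized outputs. This only restricts the inputs of later components, so their declarations remain valid. Continuing through the workflow proves the first claim.

For the second claim, give every unsized wire exactly n symbols. Extra symbols are never produced and are read as a fixed existing symbol. The tuples f of component channels that meet the declarations with parameter 0 form a rational polytope 𝒫. If there are no other declarations, we maximize the end-to-end capacity Φ(f), a computable continuous function, over 𝒫.

Otherwise, write the remaining declarations as G(f) ≤ 0, where G is the maximum of the finitely many functions

$$W(c|a)-e^\varepsilon W(c|a')\qquad\text{and}\qquad\operatorname{cap}(W)-q.$$

The function G is convex, continuous and computable. It is negative when every component outputs uniform noise. So the rational points of 𝒫 with G < 0 are dense in the feasible set, and enumerating them gives lower bounds that converge to Leak(Σ).

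For t = 1, 2, …, the computable numbers

$$\max_{f\in\mathcal P}\big(\Phi(f)-t\max\{G(f),0\}\big)$$

are upper bounds on Leak(Σ), and by compactness they converge to it. We run both computations until the bounds are close enough. □

The same proof applies to any computable continuous function of the end-to-end channel, such as min-entropy capacity. It also covers every specification in which all wires are sized. One might hope to reduce the general case to this one by assuming a generous length for the shares. The next corollary rules this out.

**Corollary 2.** *Let b be a computable function from specifications to integers at least 2, let k ≥ 1, and let δ ∈ (0,1/2) be rational. There is a specification Σ with a k-bit secret such that some realization outputs the secret with probability at least 1 − δ, while every realization with at most b(Σ) symbols on each unsized wire leaks at most δ bits.*

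*Proof.* Apply Theorem 1 with δ/4, and let Σ′ be obtained from Σ by giving each unsized wire the size b(Σ). If Z does not halt, then Leak(Σ′) < δ/2. If Leak(Σ′) > δ held for every halting Z, Theorem 3 would let us decide the halting problem. So some halting Z gives the required Σ. □

## 9 Conclusion

Once a workflow may contain two-party secret sharing with shares of undeclared length, no algorithm can approximate the privacy guarantee implied by its local declarations. An improved flow algorithm or a different leakage measure among those considered here cannot remove this obstacle. In the language without sensitivities, zero leakage can still be decided efficiently, and nested declarations make the best mutual-information bound computable.

Our construction uses wire sizes, and its core has two dealers with unsized shares. We do not know whether the best bound is computable with only one such dealer, or when no internal wire has a declared size.
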